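# Optimization of Cohesion for Clustering with Minimum Spacing and Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The groups of a good clustering are far from each other, not too small, and cohesive. Laber and Murtinho showed how to reconcile the first two goals: if groups that should have $L$ points are allowed to have $(1-\epsilon)L$, the optimal minimum spacing can be attained in polynomial time. Their groups, however, may be unions of very distant pieces. We ask how much of the minimum size must be given up if the groups must also have small diameter.

We show that the answer is one quarter. Consider the clusterings with exactly $k$ groups, spacing at least $s$ and at least $L$ points per group. For every fixed $\beta<3/4$, we give a polynomial-time algorithm that returns exactly $k$ groups with spacing at least $s$, at least $\beta L$ points each, and maximum diameter within a constant factor of the best such clustering. It works in every metric space. For every $\beta>3/4$ and $\eta>0$, obtaining even a factor of $n^{1-\eta}$ on $n$ points is NP-hard, already in the Euclidean plane. The hardness also holds for the $k$-means cost.

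## 1 Introduction

The quality of a clustering is usually judged from two sides. Inter-group criteria, such as the minimum spacing, reward groups that are far apart. Intra-group criteria, such as the maximum diameter, reward groups whose points are close together. Optimizing the spacing alone, as `single-linkage` does, often yields tiny groups.

Laber and Murtinho [2023] addressed this by considering $(k,L)$-clusterings, which have exactly $k$ groups of at least $L$ points. Their algorithm `AlgoMinSp` matches the spacing of the best $(k,L)$-clustering with groups of at least $(1-\epsilon)L$ points. It stops `single-linkage` early and combines the resulting pieces with a scheduling routine. This routine sees the sizes of the pieces but not their positions, so it gives no guarantee of cohesion. Indeed, in their experiments the algorithm's quadratic loss reaches more than four times that of $k$-means.

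It is natural to ask whether a more careful combination of the pieces would provide cohesion as well. We show that it can, but that a much larger relaxation of the size constraint is needed, and we determine this relaxation.

**Our Results.** Given $k$, $L$ and $s$, let $OPT$ be the smallest maximum diameter of a $(k,L)$-clustering with spacing at least $s$. We look for exactly $k$ groups with spacing at least $s$, at least $\beta L$ points each, and diameter at most $\alpha\cdot OPT$. The table describes the achievable $\alpha$ for fixed $\beta$.

| Size of the groups | Achievable in polynomial time | NP-hard |
|---|---|---|
| $\beta<3/4$ | $O(1)$ (Theorem 4.6) | |
| $3/4<\beta<1$ | $O(n)$ (Proposition 3.2) | $n^{1-\eta}$ for all $\eta>0$ (Theorem 4.7) |

The hardness holds in the plane, with $L=8$ and with $s$ equal to the optimal spacing. It persists if any positive spacing is accepted in the output, and if the diameter is replaced by the $k$-means cost. Hence, unless $P=NP$, no efficient replacement of the scheduling routine makes `AlgoMinSp` cohesive when $\epsilon<1/4$.

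The threshold has a simple explanation. If $3L/4$ points suffice, any piece with at least $L/4$ points completes a piece with $L/2$ points, or two pieces with $L/4$ points. Such pieces are interchangeable, so a leftover piece can travel far through a sequence of short exchanges. Above $3L/4$ this fails, and long chains of pieces can carry the constraints of an exact cover problem. Most of the algorithmic work goes into handling pieces smaller than $L/4$ without losing a single group.

**Related Work.** We are not aware of an earlier guarantee that covers spacing, minimum size and cohesion for a prescribed number of groups. Each two of these three requirements have been studied together.

Spacing and minimum size are the subject of Laber and Murtinho [2023]. They also show that the spacing cannot be approximated within a polynomial factor when $\beta=1$. The joint study of spacing and diameter goes back to Delattre and Hansen [1980]. Arutyunova et al. [2024] approximate the Pareto sets of spacing against several intra-group criteria, with no size constraint. Minimum size and cohesion define the $r$-gather problem, which has constant-factor approximations [Aggarwal et al., 2010] and was recently considered under connectivity constraints [van Dijk et al., 2026]. There, nearby points may be separated, and the number of groups is free or only bounded from above.

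Har-Peled and Rogge [2021] bound the size of separated subsets, which need not cover the input. Indivisible weights also appear in unsplittable capacitated facility location [Bateni and Hajiaghayi, 2012; Behsaz et al., 2016], where loads are bounded from above and the cost is a sum.

We use several known ideas. The threshold graph comes from Hochbaum and Shmoys [1986]. Passing leftovers along a tree or path is standard for capacitated $k$-center [Khuller and Sussmann, 2000; Cygan et al., 2012]. Small pieces are rounded as in Lenstra et al. [1990] and Bezáková and Dani [2005]. Lemma 2.3 combines a rounding method of Bárány and Grinberg [1981] with the use of the Steinitz lemma by Eisenbrand and Weismantel [2020]. Encoding a planar problem by chains of points is classical [Feder and Greene, 1988].

**Potential Applications.** The three requirements meet when spatial data are split into a prescribed number of validation folds. Spacing limits leakage between folds, minimum size makes each estimate meaningful, and a small diameter makes each fold represent one region. They also meet when customers are divided among $k$ service teams, if close neighbors must share a team and every team needs enough work within a compact area.

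## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points with a symmetric distance $\mathtt{dist}$ that satisfies the triangle inequality. Distinct points may coincide. A $k$-clustering, $k\ge2$, is a partition of $\mathcal X$ into exactly $k$ non-empty groups. For a clustering $\mathcal C$, we write $\text{Min-Sp}(\mathcal C)$ for the smallest distance between points of different groups, and $\text{Diam}(\mathcal C)$ for the largest distance between points of the same group.

An instance $(\mathcal X,\mathtt{dist},k,L,s)$ is *feasible* if some $(k,L)$-clustering has $\text{Min-Sp}\ge s$. In this case, $OPT$ is the minimum Diam of such a clustering. A *$(\beta,\alpha)$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns a $(k,\beta L)$-clustering $\mathcal C$ with
$$\text{Min-Sp}(\mathcal C)\ge s\qquad\text{and}\qquad\text{Diam}(\mathcal C)\le\alpha\cdot OPT.$$

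**Items.** Join two points when their distance is smaller than $s$. We call the resulting connected components *items*; they are the groups of `single-linkage` at height $s$. A clustering has $\text{Min-Sp}\ge s$ if and only if it splits no item.

**Tools.** Distances in a graph count edges, and $\mathrm{ball}(x,r)$ is the set of vertices within distance $r$ of $x$. The diameter of a vertex set is measured in the whole graph. The next three lemmas are proved in Appendix A, and the objects they provide can be computed in polynomial time.

**Lemma 2.1.** *Let $G$ be a connected graph and $R$ a positive integer. The vertices can be partitioned into cells $Q_1,\dots,Q_q$ with centers $c_1,\dots,c_q$ such that*

1. *$\mathrm{ball}(c_i,R)\subseteq Q_i\subseteq\mathrm{ball}(c_i,2R)$;*
2. *consecutive centers are within distance $15R$;*
3. *if $q>1$, each center is the first vertex of a shortest path with $R$ edges.*

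**Lemma 2.2.** *Suppose that items of weight less than 1 are fractionally assigned to bins, and the fractions of each item sum to at most 1. Then each item can be given to at most one bin, among those that held a positive fraction of it, so that every bin loses weight less than 1.*

**Lemma 2.3.** *Let $Y_1,\dots,Y_r\subset\mathbb Z^2$ be finite sets of $\ell_\infty$-diameter at most $\Delta$, a positive integer given in unary. Let $x_i\in\operatorname{conv}Y_i$ satisfy $\sum_ix_i\in Y_1+\dots+Y_r$. Then there are $a_i\in Y_i$ with*
$$\sum_{i=1}^ra_i=\sum_{i=1}^rx_i\qquad\text{and}\qquad\Big\|\sum_{i\le j}(a_i-x_i)\Big\|_\infty\le82\Delta^3\quad\text{for all }j.$$

## 3 Relating clusterings and packings

We show that it suffices to find at least $k$ disjoint groups, which need not cover all the points.

Give each item $x$ the weight $w(x)=4|x|/L$, so that $L$ points weigh 4 and $3L/4$ points weigh 3. For $D\ge0$, let $H_D$ be the graph on the items in which $x$ and $y$ are adjacent if all points of $x\cup y$ are within distance $D$ of each other. A *bin* is a set of items. For a graph $H$ with vertex weights, let $\nu(H)$ be the maximum number of disjoint cliques of weight at least 4.

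If $D=OPT$, the optimal groups partition $H_D$ into $k$ such cliques, so $\nu(H_D)\ge k$. Moreover, if a bin has diameter at most $\rho$ in $H_D$, with $\rho\ge1$, its points are within distance $\rho D$ of each other. Since $OPT$ is a distance between two (possibly equal) points, we can try every candidate $D$ and keep the best valid clustering.

**Lemma 3.1.** *Let $D=OPT$, $0<\beta\le1$ and $\rho\ge2$. Given at least $k$ disjoint bins of weight at least $4\beta$ and diameter at most $\rho$ in $H_D$, we can build in polynomial time a $(k,\beta L)$-clustering with $\text{Min-Sp}\ge s$ and $\text{Diam}\le(2\rho+6)\,OPT$.*

*Proof.* While the uncovered items of some $\mathrm{ball}(x,1)$ weigh at least 4, make them a new bin. At the end, every optimal group contains a covered item. Thus every uncovered item has a covered neighbor, and we add it to the bin of that neighbor. This gives a partition into $k'\ge k$ bins of diameter at most $\rho+2$.

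Choose a representative item in each bin and a maximal independent set $I$ of representatives. As $H_D$ is covered by $k$ cliques, $|I|\le k$. Take $k'-k$ bins whose representatives are not in $I$, and merge each into the bin of an adjacent representative in $I$. Exactly $k$ bins remain, each of diameter at most $2(\rho+2)+2$. ∎

**Proposition 3.2.** *For every fixed $\epsilon\in(0,1)$ there is a $(1-\epsilon,O(n))$-approximation.*

*Proof.* For each $j$, the scheme of Woeginger [1997] partitions a list of weights into $j$ parts whose minimum sum is at least $1-\epsilon$ times the best possible. Apply it to each component of $H_D$, keeping the largest $j$ for which all parts weigh at least $4(1-\epsilon)$. For $D=OPT$, this $j$ is at least the number of optimal groups in the component. Now apply Lemma 3.1 with $\rho=n$. ∎

`AlgoMinSp` itself has no guarantee in terms of $n$.

**Example 3.3.** Take the points $0,10,21,33,M,M+13$ on a line, with $M$ large, $k=3$, $L=2$ and $\epsilon<1/2$. `AlgoMinSp` merges $0$ and $10$ and lets the scheduler pair the other four points arbitrarily. It may pair $21$ with $M$. Pairing consecutive points gives the same spacing, 11, with diameter 13.

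The difficulty of the problem lies in producing exactly $k$ groups. If fewer were allowed, Lemma 2.1 with $R=1$, applied to each component of $H_{OPT}$, would suffice. Each cell contains an optimal group, and its points are within distance $4\,OPT$.

## 4 Avoiding groups with large diameter

Our main contribution is Algorithm 1. It first computes a *plan*, which is a collection of groups that may share small items fractionally. It then converts the plan into bins.

> **Algorithm 1** `CohesiveMinSp`$(\mathcal X;\mathtt{dist};k;L;s;\epsilon)$
>
> 1. $\delta\leftarrow1/\lceil3/\epsilon\rceil$. For each candidate $D$, set $H\leftarrow H_D$ and execute lines 2–6.
> 2. Round every weight that is at least 1 up to a multiple of $\delta$.
> 3. Make each item of weight at least 3 a bin, and delete it from $H$.
> 4. While some item $x$ has $w(\mathrm{ball}(x,1))<4$ in $H$, delete $x$.
> 5. In each component of $H$, compute a plan (Lemma 4.5) and convert it into bins (Lemma 4.2).
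> 6. Restore $H_D$ and the weights, and try to turn the bins into a clustering (Lemma 3.1).
> 7. Return the $(k,(3/4-\epsilon)L)$-clustering with smallest Diam among those obtained.

In Sections 4.1–4.3, $H$ is one of the components in line 5 and $w$ denotes the rounded weights. Thus $H$ is connected, all weights are below 3, and
$$w(\mathrm{ball}(x,1))\ge4\quad\text{for every item }x.\tag{1}$$
We assume $\epsilon<3/4$, so $\delta\le1/4$.

### 4.1 Plans

An item is *small*, *medium* or *large* if its weight is in $(0,1)$, $[1,2)$ or $[2,3)$, respectively. Medium and large items are *solid*. Let $N$ be the number of solid items, and let $\sigma(Q)$ be the total weight of the small items of a set $Q$.

Plans have two kinds of members.

- A *pair* consists of two solid items, at least one of them large.
- A *mixture* consists of a *base* $B$ and fractions of small items of total weight exactly $4-w(B)$. The base is empty, one solid item, or two medium items.

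A medium item weighs at most $2-\delta$, so every mixture uses small weight at least $2\delta$.

A *$(\lambda,\rho)$-plan* is a collection of pairs and mixtures in which each solid item is used at most once, the fractions of each small item sum to at most $\lambda$, and the items of each member form a set of diameter at most $\rho$. The *gain* of a member is 3 minus its number of solid items. It measures the saving over a bin made of three solid items. The gain of a plan is the sum of the gains of its members. Let $g^*$ be the maximum gain of a $(1,1)$-plan.

**Lemma 4.1.** $3\nu(H)\le N+g^*$.

*Proof.* Take $\nu(H)$ disjoint cliques of weight at least 4. If a clique has at most two solid items, they form a pair or a base. In the latter case, the small items of the clique suffice to complete a mixture. These members form a $(1,1)$-plan. For every clique, its number of solid items plus the gain of its member, if it has one, is at least 3. ∎

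### 4.2 From plans to bins

The next lemma is a converse to Lemma 4.1. It relies on the interchangeability of solid items.

**Lemma 4.2.** *Given a $(1+\delta,\rho)$-plan with gain $g$, we can find in polynomial time at least $\lfloor(N+g)/3\rfloor$ disjoint bins of diameter $O(\rho+\delta^{-2})$, each with original weight at least $3-10\delta$.*

*Proof.* Call a solid item *spare* if the plan does not use it. If the plan has $b$ members, there are $F=N-(3b-g)$ spare items. Hence we need $b+\lfloor F/3\rfloor$ bins.

Apply Lemma 2.1 to $H$ with $R=\rho+3T$, where $T=10/\delta^2$ and $\rho$ is taken to be an integer. Call a cell $Q$ *lean* if $\sigma(Q)<4/\delta$.

We claim that, if $q>1$, the number of spare items in a lean cell plus the number of pairs contained in it is at least two. Let $v_0,v_1,\dots$ be the shortest path that starts at its center. The balls of radius 1 around $v_0,v_3,\dots,v_{3(T-1)}$ are disjoint. By (1), the set $A=\mathrm{ball}(v_0,3T)$ weighs at least $40/\delta^2$, so it contains at least $12/\delta^2$ solid items. Every member that meets $A$ lies inside the cell. The cell contains at most $(1+\delta)(4/\delta)/(2\delta)\le4/\delta^2$ mixtures, and they use at most $8/\delta^2$ solid items. Thus at least four items of $A$ are spare or belong to pairs inside the cell, which proves the claim.

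We now visit $Q_1,\dots,Q_q$ in order, carrying at most two items from each cell to the next. At $Q_i$ we do the following.

1. Break each pair contained in $Q_i$ into a large *head* and one other item. Put these other items in a pool, together with the spare items of $Q_i$ and the carried items.
2. Let $r\in\{0,1,2\}$ be the size of the pool minus the number of heads, modulo 3. If $Q_i$ is lean and $i<q$, remove $r$ items that belong to $Q_i$ from the pool and carry them. The claim makes this possible. Otherwise, discard any $r$ items of the pool.
3. Give one item of the pool to each head, and split the rest into triples.
4. If $Q_i$ is not lean, create a mixture with empty base, using at most a fraction $\delta$ of each small item of $Q_i$.

The number of pairs is unchanged. If $t$ triples and $e$ mixtures are created, at most $2e+2$ items are discarded. So $F\le3t+2e+2$, which gives $t+e\ge\lfloor F/3\rfloor$. Everything formed at $Q_i$ lies in $Q_{i-1}\cup Q_i$, a set of diameter at most $19R$.

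The fractions of each small item now sum to at most $1+2\delta$. Divide them by $1+2\delta$ and apply Lemma 2.2. Each mixture becomes a bin of weight at least $4-8\delta-1$, and restoring the original weights costs at most $2\delta$ more. Pairs have original weight at least $3-\delta$, and triples at least 3. ∎

### 4.3 Computing a plan

It remains to find a $(1+\delta,\rho)$-plan with gain at least $g^*$ and constant $\rho$. We round a linear program, and we cannot afford to lose any gain. Where small items are plentiful, their extra fraction $\delta$ pays for the rounding. Where they are scarce, we round with no loss. We use the integer constants
$$p=\frac9{\delta^2},\qquad K_1=\frac{4p}\delta,\qquad\Delta=\frac{2K_1}\delta+1,\qquad\Gamma=82\Delta^3,$$
$$K_2=\frac{4(p+\Gamma)}\delta,\qquad R_1=\frac{5K_1}\delta,\qquad R_2=4\Gamma+\frac{K_2}\delta.$$
Note that $R_1R_2=O(\delta^{-18})$.

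**Zones and cells.** Let $Z$ be the largest set of items such that $\sigma(\mathrm{ball}(x,1)\cap Z)\ge2\delta$ for all $x\in Z$. It is found by repeatedly deleting items that violate the condition. The items of a mixture of a $(1,1)$-plan form a clique with small weight at least $2\delta$, so they lie in $Z$. Call the large items outside $Z$ *free*. A $(1,1)$-plan uses them only in pairs.

Let $H'$ be the graph on $Z$ and the solid items that keeps the edges of $H$ lying inside $Z$ or forming a pair. Each member of a $(1,1)$-plan is a clique of $H'$. We can therefore treat the components of $H'$ separately, and we assume that $H'$ is connected.

The *zones* are the components of $H'$ after removing the free items. A zone is *trivial* if it is a single medium item outside $Z$. In any other zone, each item belongs to $Z$ or is adjacent to a large item of $Z$. Hence each ball of radius 2 in a non-trivial zone has small weight at least $2\delta$.

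Partition each zone by Lemma 2.1 with $R=R_1$, and call the parts *blocks*. Identify the items of each block in $H'$, obtaining a graph $G$ whose vertices are the blocks and the free items. Apply Lemma 2.1 to $G$ with $R=R_2$, and regard the cells $Q_1,\dots,Q_q$ as sets of items. A cell $Q$ is *rich* if $\sigma(Q)\ge K_1$, and *poor* otherwise.

An item $x$ is *available* to $Q_i$ if one of the following holds, with adjacency taken in $H'$:

- $x\in Q_i$;
- $x$ is free and has a neighbor in $Q_i$;
- $x$ is not free and has a non-free neighbor in $Q_i$.

**Lemma 4.3.**

*(a) The non-free items available to a poor cell are its own, and they are available to no other cell.*

*(b) For each member of a $(1,1)$-plan, there is a cell to which all its items are available.*

*(c) If $q>1$, each cell $Q$ has $\sigma(Q)\ge K_2$ or contains $2\Gamma$ free items available to no other cell.*

*(d) The items available to at least one of three consecutive cells form a set of diameter $O(R_1R_2)$ in $H$.*

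*Proof.* Suppose that a zone has several blocks. Take a shortest path $v_0,\dots,v_{R_1}$ of the zone starting at the center of one of them. The balls of radius 2 in the zone around $v_0,v_5,\dots,v_{R_1-5}$ are disjoint and lie in the block. So the block has small weight at least $K_1$. Consequently, a zone that meets a poor cell is a single block and is contained in the cell. This proves (a).

For (b), take the cell of a non-free item of the member. If all its items are free, take the cell of any of them.

For (c), consider the first $R_2$ vertices of the shortest path of $G$ that starts at the center of $Q$. They and all their neighbors lie in $Q$. Distinct zones are not adjacent, so at most half of these vertices are trivial zones. The others, at least $2\Gamma+K_2/(2\delta)$ in number, are free items or blocks of small weight at least $2\delta$. This gives (c).

Finally, the items in (d) are within distance $O(R_2)$ in $G$, and every block has diameter at most $4R_1$. ∎

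**Poor cells.** For a poor cell $Q_i$ and an integer $d\ge0$, let $g_i(d)$ be the maximum gain of pairs and mixtures formed from the non-free items of $Q_i$ and $d$ additional large items. Here distances are ignored, no item is used more than once in total, and the additional items may only be used in pairs. The function $g_i$ need not be concave, but it can be described by choices of bounded size.

**Lemma 4.4.** *For each poor cell we can compute a set $V_i\subset\mathbb Z^2$, given as a Minkowski sum of polynomially many sets of $\ell_\infty$-diameter at most $\Delta$, such that*

1. *$(d,g_i(d))\in V_i$ for $d=0,\dots,n$;*
2. *every $(d,\gamma)\in V_i$ has $d\ge0$ and $\gamma\le g_i(d)$.*

*Proof.* Let the cell have $\ell$ non-free large items and $m$ medium items, and put $J=K_1/\delta$. At most $J/2$ mixtures can be formed, and they use at most $J$ solid items. If they use $a$ large and $b$ medium items and have gain $\gamma_0$, the best total gain is
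$$\gamma_0+\min\Big\{\ell-a+d,\ \Big\lfloor\frac{(\ell-a+d)+(m-b)}2\Big\rfloor\Big\}.\tag{2}$$
The value $g_i(d)$ is the maximum of (2) over the attainable triples $(a,b,\gamma_0)$, which do not depend on $d$. To list them, enumerate the numbers of bases of each kind (empty, one large, one medium, two medium). Fill the bases with the heaviest items of each class, and test whether $\sigma(Q_i)$ covers the missing weight.

By (2), we have $0\le g_i(d+1)-g_i(d)\le1$ and $g_i(d+2)\ge g_i(d)+1$. Let $d_0=\max\{0,m-\ell-J\}$. If $d\le m-\ell-J$, the first term attains the minimum in (2) for every triple. If $d\ge m-\ell+J$, the second does. Therefore
$$g_i(d)=g_i(d_0)-(d_0-d)\ \text{ for }0\le d\le d_0,\qquad g_i(d+2)=g_i(d)+1\ \text{ for }d\ge d_0+2J.$$
Let $V_i$ be the sum of the set $\{(d,g_i(d)):d_0\le d\le d_0+\Delta\}$, of $d_0$ copies of $\{(0,0),(-1,-1)\}$, and of $n$ copies of $\{(0,0),(2,1)\}$. As $\Delta=2J+1$, the displayed identities give property 1. The inequalities before them give property 2 and the bound on the diameters. ∎

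**The linear program.** The *type* of a non-free solid item is its weight, and the free items form one further type. A *pattern* is the multiset of types of a pair, or of a base without free items. There are at most $(2/\delta+2)^2\le p$ patterns. A pattern $\pi$ determines the gain $\gamma(\pi)$ of a member, the small weight $\sigma(\pi)$ that it needs, and its number $n_\tau(\pi)$ of items of type $\tau$.

For a *target* $(F_0,G_0)\in\sum_{i\text{ poor}}V_i$ we define a linear program. It has a variable $y_{xi}\ge0$ whenever $x$ is available to $Q_i$, a variable $z_{i\pi}\ge0$ for each rich cell and pattern, and a variable $\gamma_i$ for each poor cell. With $f_i=\sum_{x\text{ free}}y_{xi}$, it is
$$
\begin{aligned}
\text{maximize}\quad&G_0+\textstyle\sum_{i\text{ rich}}\sum_\pi\gamma(\pi)z_{i\pi}\\
\text{subject to}\quad&\textstyle\sum_iy_{xi}=1&&\text{for each item }x\text{ of }H',\\
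&\textstyle\sum_\pi n_\tau(\pi)z_{i\pi}\le\sum_{x\text{ of type }\tau}y_{xi}&&\text{for each rich }Q_i\text{ and type }\tau,\\
&\textstyle\sum_\pi\sigma(\pi)z_{i\pi}\le\sum_{x\text{ small}}w(x)y_{xi}&&\text{for each rich }Q_i,\\
&(f_i,\gamma_i)\in\operatorname{conv}V_i&&\text{for each poor }Q_i,\\
&\textstyle\sum_{i\text{ poor}}(f_i,\gamma_i)=(F_0,G_0).
\end{aligned}
$$
The targets have polynomially bounded integer coordinates and can be listed by dynamic programming. We solve the program for each target and keep the best solution.

**Lemma 4.5.** *A $(1+\delta,O(\delta^{-18}))$-plan with gain at least $g^*$ can be computed in time polynomial in $n$ and $1/\delta$.*

*Proof.* Take a $(1,1)$-plan with gain $g^*$. Assign each member to a cell given by Lemma 4.3(b), and assign whatever is unused to its own cell. For rich cells, let $z$ count the members. For poor cells, $f_i$ is an integer and we set $\gamma_i=g_i(f_i)$. By Lemmas 4.3(a) and 4.4, this is feasible for some target and has value at least $g^*$. So the solution we keep has value at least $g^*$. We round it in four steps.

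*Step 1: choose integer demands.* For each poor cell, write $(f_i,\gamma_i)$ as a sum of points in the convex hulls of the summands of $V_i$. List all summands in the order of the cells. Since the target lies in their sum, Lemma 2.3 applies. It yields points $(d_i,\gamma_i')\in V_i$ whose sum is $(F_0,G_0)$. Set $d_i=f_i$ for rich cells. The numbers $t_i=\sum_{j\le i}(f_j-d_j)$ then satisfy
$$|t_i|\le\Gamma,\qquad t_0=t_q=0.$$

*Step 2: move free items.* Under $y$, cell $Q_i$ holds $f_i$ units of free items. For each $i<q$, move $t_i$ units from $Q_i$ to $Q_{i+1}$, or $-t_i$ units in the other direction if $t_i<0$. Each cell sends at most $2\Gamma$ units, and we take them from its initial holding, so nothing moves twice.

If $q>1$ and $f_i<2\Gamma$, we first give $2\Gamma$ *dummy* free items to $Q_i$ to make this possible. By Lemma 4.3(c), this only happens when $\sigma(Q_i)\ge K_2$. After the moves, $Q_i$ holds at least $f_i+t_{i-1}-t_i=d_i$ units.

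*Step 3: form the members.* By the integrality of bipartite flows, we can give $\lfloor d_i\rfloor$ whole free items to each $Q_i$, among those it holds fractionally, with no item given twice. In the same way, each rich cell gets the non-free solid items needed for $\lfloor z_{i\pi}\rfloor$ members of each pattern $\pi$. It forms these members using the fractions of small items that $y$ assigns to it. This loses gain at most $3p$ per rich cell.

Each poor cell forms members of total gain $g_i(d_i)\ge\gamma_i'$ from its own non-free items and the $d_i$ free items it received. By Lemma 4.3(a), no other cell uses these non-free items. The poor cells thus obtain gain at least $G_0$ in total.

Finally, delete all pairs that contain a dummy. This loses gain at most $2\Gamma$ for each cell that was given dummies in Step 2.

*Step 4: recover the losses.* In each rich cell $Q$, use an additional fraction at most $\delta$ of its small items to form $\lfloor\delta\sigma(Q)/4\rfloor$ mixtures with empty base. They have gain at least $3p$, and at least $3(p+\Gamma)$ if $\sigma(Q)\ge K_2$. This covers all the losses of Step 3.

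The fractions of each small item sum to at most $1+\delta$. A member formed at $Q_i$ uses only items available to $Q_{i-1}$, $Q_i$ or $Q_{i+1}$, so Lemma 4.3(d) bounds its diameter. ∎

### 4.4 The threshold

We can now prove the guarantee of Algorithm 1.

**Theorem 4.6.** *For $0<\epsilon<3/4$, Algorithm 1 is a $(3/4-\epsilon,\,O(\epsilon^{-18}))$-approximation. It is deterministic and runs in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Consider $D=OPT$. The optimal groups are $k$ disjoint cliques of weight at least 4, also after line 2. If line 3 creates $h$ bins, at least $k-h$ of these cliques remain intact, and line 4 deletes none of their items. By Lemmas 4.5, 4.2 and 4.1, each remaining component $H$ yields at least
$$\lfloor(N+g^*)/3\rfloor\ge\nu(H)$$
bins. So we obtain at least $k$ disjoint bins in total. They have diameter $O(\delta^{-18})$ in $H_D$ and original weight at least $3-10\delta\ge4(3/4-\epsilon)$. Lemma 3.1 completes the proof. ∎

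The spacing need not be known in advance. Running the algorithm with $s$ equal to each pairwise distance gives a polynomial list of $(k,(3/4-\epsilon)L)$-clusterings. For every $(k,L)$-clustering $\mathcal C^*$, one of them has spacing at least $\text{Min-Sp}(\mathcal C^*)$ and diameter $O(\epsilon^{-18})\cdot\text{Diam}(\mathcal C^*)$.

Our last theorem shows that $3/4$ cannot be increased. It is proved in Appendix B.

**Theorem 4.7.** *Fix $\beta>3/4$ and $\eta\in(0,1)$. Unless $P=NP$, there is no $(\beta,n^{1-\eta})$-approximation. This holds for points in the Euclidean plane, with $L=8$ and $s$ equal to the maximum Min-Sp of a $(k,L)$-clustering, even if the output is only required to have positive spacing. The same is true if Diam is replaced by the $k$-means cost.*

## 5 Final Remarks

Separation and minimum size can be reconciled with an arbitrarily small relaxation of the sizes. We have shown that adding cohesion raises the necessary relaxation to one quarter. At that point the best achievable factor for the diameter jumps from constant to nearly linear. The same threshold holds for the maximum radius, which is within a factor of two of the maximum diameter.

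The constant in Theorem 4.6 is very large. We did not try to optimize it or evaluate the algorithm experimentally, and a method with a practical constant would be valuable. Two theoretical questions remain. One is the single value $\beta=3/4$, which neither theorem covers. The other is whether the $k$-means cost, for which we proved only hardness, has a constant approximation for all $\beta<3/4$.

## References

- G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller and A. Zhu. Achieving anonymity via clustering. *ACM Trans. Algorithms*, 2010.
- A. Arutyunova, J. Eube, H. Röglin, M. Schmidt, S. Sturm and J. Wargalla. Approximately Pareto-optimal solutions for bi-objective $k$-clustering. *NeurIPS*, 2024.
- I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 1981.
- M. Bateni and M. Hajiaghayi. Assignment problem in content distribution networks: unsplittable hard-capacitated facility location. *ACM Trans. Algorithms*, 2012.
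- B. Behsaz, M. R. Salavatipour and Z. Svitkina. New approximation algorithms for the unsplittable capacitated facility location problem. *Algorithmica*, 2016.
- I. Bezáková and V. Dani. Allocating indivisible goods. *SIGecom Exchanges*, 2005.
- M. Cygan, M. Hajiaghayi and S. Khuller. LP rounding for $k$-centers with non-uniform hard capacities. *FOCS*, 2012.
- M. Delattre and P. Hansen. Bicriterion cluster analysis. *IEEE Trans. Pattern Anal. Mach. Intell.*, 1980.
- T. C. van Dijk, W. Kißler, L. Plätz, M. Richter and J. Rollin. Optimizing diameter of $r$-gather under connectivity constraints from convex to connected. arXiv:2611.30875, 2026.
- M. E. Dyer and A. M. Frieze. Planar 3DM is NP-complete. *J. Algorithms*, 1986.
- F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms*, 2020.
- T. Feder and D. Greene. Optimal algorithms for approximate clustering. *STOC*, 1988.
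- V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.
- S. Har-Peled and J. Rogge. On clusters that are separated but large. arXiv:2106.05363, 2021.
- D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 1986.
- S. Khuller and Y. J. Sussmann. The capacitated $K$-center problem. *SIAM J. Discrete Math.*, 2000.
- E. S. Laber and L. Murtinho. Optimization of inter-group criteria for clustering with minimum size constraints. *NeurIPS*, 2023. arXiv:2401.07091.
- J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.
- M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.
- R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
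- R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.*, 1989.
- G. J. Woeginger. A polynomial-time approximation scheme for maximizing the minimum machine completion time. *Oper. Res. Lett.*, 1997.

## A Proofs of Section 2

We use three classical results.

- **[Sekanina, 1960].** The vertices of a connected graph can be ordered, in polynomial time, so that consecutive vertices are within distance 3.
- **Shapley–Folkman lemma [Starr, 1969].** For $Y_i\subset\mathbb R^2$, each point of $\sum_i\operatorname{conv}Y_i$ can be written as $\sum_iy_i$ with $y_i\in\operatorname{conv}Y_i$, and with $y_i\in Y_i$ for all but at most two indices.
- **Steinitz lemma [Grinberg and Sevast'yanov, 1980].** For any norm on $\mathbb R^2$, vectors of norm at most $\lambda$ that sum to zero can be ordered so that all partial sums have norm at most $2\lambda$.

### A.1 Proof of Lemma 2.1

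Take a maximal set of centers with pairwise distances greater than $2R$, and assign each vertex to a nearest center. This gives property 1. If $q>1$, the first $R$ edges of a shortest path to another center give property 3. Two cells joined by an edge have centers within distance $4R+1$. Ordering the graph of cells by Sekanina's theorem puts consecutive centers within distance $3(4R+1)\le15R$. ∎

### A.2 Proof of Lemma 2.2

Form the bipartite graph of positive fractions, and label each edge with the weight that the item contributes to the bin. If there is a cycle, alternately increase and decrease its labels by the same amount until an edge vanishes. This preserves the total at every vertex. When a forest remains, root each tree that has an edge at a bin, and give each item to its parent. A bin loses only its share of its parent item. ∎

### A.3 Proof of Lemma 2.3

We first find $b_i\in Y_i$ with $\|\sum_{i\le j}(b_i-x_i)\|_\infty\le2\Delta$ for all $j$. After step $j$ we keep points $y_i\in\operatorname{conv}Y_i$, for $i\le j$, with $\sum_{i\le j}y_i=\sum_{i\le j}x_i$. All but at most two of them are permanently fixed at points of $Y_i$. In step $j+1$, we add $y_{j+1}=x_{j+1}$ and apply the Shapley–Folkman lemma to the at most three unfixed points. At the end, we fix the remaining points arbitrarily and call the result $b$. After step $j$, at most two of $y_1,\dots,y_j$ ever change, and each ends within distance $\Delta$ of its value at that step. This gives the bound.

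By hypothesis, some choice of $a_i\in Y_i$ has $\sum_ia_i=\sum_ix_i$. Take one for which $I=\{i:a_i\ne b_i\}$ is smallest. No non-empty subfamily of the vectors $a_i-b_i$, $i\in I$, sums to zero, since we could then reset those $a_i$ to $b_i$.

Append the vector $\sum_i(b_i-x_i)$ to this family. We get $|I|+1$ vectors of norm at most $2\Delta$ with sum zero, and we order them by the Steinitz lemma. The partial sums of lengths $0,\dots,|I|$ are integer points of norm at most $4\Delta$. They are distinct: a repetition would split the family into two non-empty parts with sum zero, one of which avoids the appended vector. Hence $|I|<(8\Delta+1)^2\le81\Delta^2$, and every prefix of $a-x$ has a sum of norm at most $2\Delta+|I|\Delta\le82\Delta^3$.

A dynamic program finds such a choice. Its states are an index $j$ and an integer point within distance $82\Delta^3$ of $\sum_{i\le j}x_i$. ∎

## B Proof of Theorem 4.7

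We reduce from Exact Cover by 3-Sets: given $3q$ elements and $m$ triples, decide whether some $q$ triples cover all the elements. The problem is NP-complete when the incidence graph is planar and each element lies in two or three triples [Dyer and Frieze, 1986]. By treating its components separately, we may assume that this graph is connected.

A planar graph of maximum degree at most 4 can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths [Tamassia and Tollis, 1989]. We draw the incidence graph in this way and scale the drawing by $4M$, for an integer $M\ge10$ chosen below.

**The instance.** A *$j$-stack* is a set of $j$ coincident points. The edge between an element $e$ and a triple $T$ is a path of unit steps $u_0,\dots,u_{2h}$ from $e$ to $T$, where $h\ge2M$ is even. We call $u_h$ its *midpoint*. We place stacks as follows.

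- Element $e$ owns one 4-stack at its vertex, and 4-stacks at $u_1,\dots,u_h$ on each of its edges. Their number $n_4(e)$ is odd.
- Triple $T$ owns stacks of sizes $6,2,6,2,\dots,6,2$ at $u_{h+1},\dots,u_{2h-2}$ on each of its edges. Let $n_6(T)$ be its number of 6-stacks.
- Triple $T$ also owns six 3-stacks. They lie at its vertex $v$, at the four lattice neighbors of $v$, and at $v+(1,1)$.

Set $L=8$, $s=1$ and $k=k_0+q$, where
$$k_0=\sum_e\frac{n_4(e)-1}2+\sum_T\big(n_6(T)+2\big).$$
The stacks occupy distinct lattice points and are connected by unit steps. So a $k$-clustering has spacing 1 if it splits no stack, and spacing 0 otherwise.

**An exact cover gives a $(k,8)$-clustering with spacing 1 and diameter at most 4.** Call an edge *selected* if its triple is in the cover. Each element has exactly one selected edge. On that edge, pair $(u_0,u_1),\dots,(u_{h-2},u_{h-1})$. On its other edges, pair $(u_1,u_2),\dots,(u_{h-1},u_h)$. This gives $(n_4(e)-1)/2$ groups.

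For a triple outside the cover, pair each 6-stack with the following 2-stack, and split the 3-stacks into two groups of three. This gives $n_6(T)+2$ groups.

For a triple in the cover, pair each 6-stack with the preceding stack, starting with the 4-stack at the midpoint. The last 2-stack of each of the three edges remains, and it forms a group with two 3-stacks. This gives $n_6(T)+3$ groups.

In total there are $k$ groups, each with at least 8 points and diameter at most 4.

**A $(k,7)$-clustering with positive spacing and diameter less than $M$ gives an exact cover.** We first determine which stacks can share a group. Two points of the drawing at Euclidean distance $r<4M$ lie on equal or touching segments of the scaled grid. So they are joined in the drawing by a path of length at most $\sqrt2\,r$. Regard each 3-stack as lying at the vertex of its triple. Any two stacks in a group are then joined by a path of length less than $\sqrt2(M+2\sqrt2)<2M$.

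If their owners differ, this path contains a midpoint. Being shorter than $2M$, it then contains no vertex and no other midpoint. Hence the owners are an element and a triple containing it, and neither stack is a 3-stack. Thus a group involves at most one element and at most one triple, and it never contains both a 3-stack and a 4-stack.

Call a 4-stack *lent* if its group contains a stack of some triple. Let $t_e$ be the number of stacks lent by $e$, and $t_T$ the number lent to $T$. Then $\sum_et_e=\sum_Tt_T$.

A group made only of stacks of $e$ has at least two stacks. As $n_4(e)$ is odd, the number of such groups is at most
$$\Big\lfloor\frac{n_4(e)-t_e}2\Big\rfloor=\frac{n_4(e)-1}2-\Big\lfloor\frac{t_e}2\Big\rfloor.$$

Give score 2 to each 6-stack and score 1 to every other stack. A group that contains a stack of $T$ has score at least 3. Otherwise it would be a single stack or have sizes $\{2,2\}$, $\{2,3\}$, $\{3,3\}$ or $\{2,4\}$, and so at most 6 points. These groups have total score $3n_6(T)+6+t_T$, so there are at most $n_6(T)+2+\lfloor t_T/3\rfloor$ of them.

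Adding the bounds, we get
$$q=k-k_0\le\sum_T\Big\lfloor\frac{t_T}3\Big\rfloor-\sum_e\Big\lfloor\frac{t_e}2\Big\rfloor\le\sum_e\Big(\frac{t_e}3-\Big\lfloor\frac{t_e}2\Big\rfloor\Big).$$
For integers $t\ge0$ we have $t/3-\lfloor t/2\rfloor\le1/3$, with equality only at $t=1$. There are $3q$ elements, so all the inequalities are tight. Every element therefore lends exactly one stack, and every $t_T$ is a multiple of 3. A triple borrows only from its own three elements, so the triples with $t_T=3$ form an exact cover.

**The gap.** We have $n\le cM$, where $c$ is polynomial in the size of the cover instance. Choose $M\ge10$ polynomially bounded with $M^\eta>32c^2$.

If an exact cover exists, a $(\beta,n^{1-\eta})$-approximation returns $k$ groups with positive spacing, at least $8\beta>6$ points each, and diameter at most $4n^{1-\eta}<M$. If none exists, there is no such clustering. Inspecting the output thus decides the cover instance.

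The $k$-means cost is the sum of squared distances from the points to the centroids of their groups. The clustering obtained from an exact cover has cost at most $16n$, so the algorithm returns one of cost at most $16n^{2-\eta}<M^2/2$. A group with two points at distance at least $M$ costs at least $M^2/2$. The output therefore has diameter less than $M$, and the same conclusion follows. ∎
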